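# From Recovery to Independence: When Shapley Values Recover Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley-based explanations of order $n$ recover Generalized Additive Models (GAMs) of order $n$ if the value function is interventional, or if it is observational and the features are independent. This work turns both sufficient conditions into characterizations. For every data distribution and every order $n$, we show that observational SHAP has the recovery property if and only if the features are independent or no function at all receives an interaction of order above $n$. With more than $n$ non-constant features, the second case is impossible if $n\le4$, or if two data points can differ in $n$ features. It does occur for every $n\ge9$, by a construction based on the real projective plane. We then show that an imputation-based value function recovers GAMs on a product domain if and only if it agrees with interventional SHAP on these models. Finally, we extend recovery by the original Shapley Values to arbitrarily dependent features, with dimension-free upper and lower error bounds whose exponents are optimal.

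## 1 INTRODUCTION

A post-hoc explanation is easier to trust if it gives the right answer for models that we already understand. For Shapley Values (Lundberg and Lee, 2017), a natural test class consists of GAMs of order $n$, that is, sums of functions of at most $n$ features each.

**The recovery theorem.** Bordt and von Luxburg (2023) associate with a value function a decomposition of the model, the Shapley-GAM. Their Theorem 8 shows that three interaction indices of order $n$ return exactly this decomposition whenever the model is a GAM of order $n$. It assumes either (a) observational SHAP with independent features, or (b) interventional SHAP. An example with two Gaussian features and $n=1$ shows that independence cannot simply be omitted. The theorem leaves open which distributions and value functions have the recovery property, and what remains of it under weak dependence.

**Recovery forces independence.** Our main result determines all distributions for which observational SHAP recovers GAMs of a given order (Theorem 4). It requires no density and no condition on the support. The difficulty is that recovery at one order $n\ge2$ gives no direct information about lower orders: an additive model is allowed to receive spurious interactions up to order $n$, and the effects of dependence can cancel at higher orders. Such cancellation really happens. We give ten dependent features for which recovery holds at order nine, and a sharp condition that rules out all examples of this kind (Theorem 5). Under mild assumptions, much weaker forms of recovery already imply independence (Theorem 6).

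**Other value functions.** Many value functions replace absent features by random draws, for example from a generative or a causal model. On a product domain, such a value function recovers GAMs only if it is indistinguishable from interventional SHAP on these models (Theorem 7).

**Approximate recovery.** For $n=1$, we identify a dependence coefficient $\Lambda$ such that the recovery error lies between $\Lambda$ and $5\sqrt\Lambda+3\Lambda$, for every distribution and every number of features (Theorem 8). Independent features are the case $\Lambda=0$.

## 2 RELATED WORK

**Shapley Values.** The indices that we study are $n$-Shapley Values (Bordt and von Luxburg, 2023), the Shapley Taylor index (Sundararajan et al., 2020) and Faith-Shap (Tsai et al., 2023). It is well known that observational SHAP can assign credit to unused features (Sundararajan and Najmi, 2020; Janzing et al., 2020). Covert et al. (2021) survey ways of removing features, and Lin et al. (2023) give upper bounds on the sensitivity of the resulting attributions. Bhattacharjee et al. (2025) treat interventional value functions as linear operators, a viewpoint that we also take.

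**Generalized Additive Models.** Enouen and Liu (2025) and Günther et al. (2026) develop the connection between SHAP and additive models further. Kuo et al. (2010) and Gevaert and Saeys (2024) study minimal decompositions, which introduce no unnecessary terms. The latter show that a linear decomposition is minimal if and only if removing features never creates dependence on an unused feature. Minimality constrains all orders at once, whereas we constrain a single order.

**Functional ANOVA.** The closest converse result is due to Il Idrissi et al. (2023). Under two non-degeneracy assumptions, they show that conditional expectations yield the generalized Hoeffding decomposition of every function if and only if the features are independent. That property includes recovery at every order, in particular at order one, where a short positivity argument applies. We assume recovery at only one order and allow every distribution. The answer is then different, because dependent solutions exist.

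## 3 BACKGROUND AND NOTATION

Let $X=(X_1,\dots,X_d)$ have distribution $\mu$ on $\mathbb R^d$, with marginals $\mu_S$ for $S\subseteq[d]$. We fix an order $1\le n<d$. We write $S^c=[d]\setminus S$, $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $X_{-i}=X_{[d]-i}$. Functions are measurable and, except in Section 6, bounded. The bounded functions of $X_S$ form the space $L^\infty(X_S)$. Statements about observational SHAP hold almost surely, and a feature is *non-constant* if it is not almost surely constant.

### 3.1 Value Functions and Interaction Indices

The observational value function of $f$ is $v(x,S)=\mathbb E[f(X)\mid X_S=x_S]$. The interventional value function with background distribution $q$ is $v^q(x,S)=\int f(x_S,z_{S^c})\,q(dz)$. For a value function $v$ and disjoint sets $A,K$, put

$$\delta_Av(x,K)=\sum_{L\subseteq A}(-1)^{|A\setminus L|}v(x,L\cup K).$$

The **Shapley-GAM** of $f$ has the components $f_A(x_A)=\delta_Av(x,\emptyset)$. Möbius inversion gives

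$$\delta_Av(\cdot,K)=\sum_{J\subseteq K}f_{A\cup J}.\tag{1}$$

Let $I^n$ be any of the three indices, with $I^n_\emptyset=f_\emptyset$ and $I^n_S=0$ for $|S|>n$. We use two known facts (Bordt and von Luxburg, 2023, Theorem 6 and Appendix H). First, for $|S|\le n$, the difference $I_S^n-f_S$ is a linear combination of the components $f_T$ with $|T|>n$. Second, for $|A|=n$, the coefficient of $f_{A\cup J}$ in $I_A^n$ is $\int t^{|J|}\beta(dt)$. Here $\beta$ is $\mathrm{Beta}(1,1)$ for $n$-Shapley Values, $\mathrm{Beta}(1,n)$ for Shapley Taylor, and $\mathrm{Beta}(n,n)$ for Faith-Shap. By (1), the second fact is equivalent to

$$I_A^n=\sum_{K\subseteq A^c}w_K\,\delta_Av(\cdot,K),\qquad w_K=\int t^{|K|}(1-t)^{d-n-|K|}\beta(dt).\tag{2}$$

The weights $w_K$ are positive and sum to one.

### 3.2 Generalized Additive Models

**Definition 1 (GAM of Order $n$).** A function $f$ is a GAM of order $n$ if $f(x)=\sum_{|B|\le n}g_B(x_B)$ for some functions $g_B$.

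**Definition 2 (Recovery).** A value function *recovers GAMs of order $n$* if the explanation of every such GAM is its Shapley-GAM, that is, $I_S^n=f_S$ for all $S\subseteq[d]$.

By the first fact above, recovery does not depend on the index. It is equivalent to

$$f_T=0\quad\text{for all }|T|>n\text{ and all GAMs }f\text{ of order }n.\tag{3}$$

Property (3) is what Bordt and von Luxburg establish under each of their two assumptions.

## 4 FROM RECOVERY TO INDEPENDENCE

In this section, the value function is observational SHAP. All proofs are in the Appendix.

### 4.1 A Characterization for Every Distribution

Recovery can hold for a reason that has nothing to do with the model. If only $n$ features vary, for example, then no function has components of higher order.

**Definition 3 (Degenerate Distribution).** The distribution $\mu$ is *$n$-degenerate* if $f_T=0$ for all $|T|>n$ and all functions $f$, whether or not they are given as GAMs of order $n$.

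For a discrete distribution, it suffices to test indicators of points. Degeneracy then says that

$$\sum_{L\subseteq T:\ x_L=y_L}\frac{(-1)^{|L|}}{\mathbb P(X_L=x_L)}=0\tag{4}$$

for all $|T|>n$ and all points $x,y$ of positive probability.

**Theorem 4 (Characterization of Recovery).** *Let $\mu$ be any distribution on $\mathbb R^d$. Observational SHAP recovers GAMs of order $n$ if and only if the features are mutually independent or $\mu$ is $n$-degenerate.*

In other words, suppose that the features are dependent and that some function receives an interaction of order above $n$. Then there is a GAM of order $n$ that receives one too.

The proof commutes conditional expectations with multiplication by functions of single features. This removes almost all terms from the alternating sums that define the Shapley-GAM. From one non-vanishing component of order above $n$, we obtain a group of independent features. We then show that independence spreads from this group to all features.

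### 4.2 Degenerate Distributions

The *diameter* of $\mu$ is the largest number of coordinates in which two independent draws from $\mu$ differ with positive probability.

**Theorem 5 (When Independence is Necessary).**

*(a) Assume that more than $n$ features are non-constant. If $\mu$ has diameter at least $n$, or if $n\le4$, then $\mu$ is not $n$-degenerate. In these cases, observational SHAP recovers GAMs of order $n$ if and only if the features are mutually independent.*

*(b) For every $n\ge9$, there is an $n$-degenerate distribution of $n+1$ non-constant, dependent features with diameter $n-1$.*

The diameter condition is very weak. It holds for every distribution with a density, and for the empirical distribution of any data set with two rows that differ in $n$ columns. By part (b), the threshold $n$ cannot in general be lowered.

The example behind part (b) uses the classical triangulation of the real projective plane with six vertices. Its triangles are

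$$123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246.\tag{5}$$

We draw a vertex $\omega$ uniformly at random and define one feature for each triangle. This feature equals $0$ if $\omega$ lies in the triangle, and $\omega$ otherwise. The ten features are strongly dependent, but the component of order ten vanishes for every function.

### 4.3 Weaker Forms of Recovery

Definition 2 concerns the entire explanation. One could instead ask that a single index gets its terms of order $n$ right. One could even ask only that these terms are functions of their own features, so that their dependence plots show no scatter.

We call $\mu$ *unpinned* if $\mathbb P(X_i=c\mid X_{-i})<1$ almost surely, for every $i$ and every $c\in\mathbb R$. This holds whenever the individual features have no atoms, even if the data lie on a curve. It also holds for non-constant discrete features whose support is a product set.

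**Theorem 6 (Weak Recovery Implies Independence).** *Let $I^n$ be any index of the form (2) with positive weights that sum to one. Each of the following conditions implies that the features are mutually independent.*

*(a) The distribution is unpinned or $n=1$, and $I_A^n=f_A$ for all $|A|=n$ and all $f\in L^\infty(X_A)$.*

*(b) The features are non-constant, $\mu$ has the same null sets as $\mu_1\otimes\dots\otimes\mu_d$, and $I_A^n$ is a function of $X_A$ for all $|A|=n$ and all $f\in L^\infty(X_A)$.*

Part (b) needs some assumption on the support. If $X_1=\dots=X_d$, then every attribution is a function of every single feature.

## 5 FROM RECOVERY TO INTERVENTIONAL SHAP

We now let the value function vary. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each Borel set $\mathcal X_i\subseteq\mathbb R$ has at least two points. An **imputation value function** has the form

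$$v(x,S)=\int f(x_S,z)\,q_S(dz\mid x_S),$$

where the $q_S$ are arbitrary probability kernels from $\mathcal X_S$ to $\mathcal X_{S^c}$. They need not be compatible with each other. In this section, recovery is required at every $x\in\mathcal X$.

We compare two quantities. With $q=q_\emptyset$, the distance from interventional SHAP is

$$\tau=\sup\big|v(x,S)-v^q(x,S)\big|.$$

The supremum is over all $x$, all $S$, and all functions $f$ of at most $n$ features with $|f|\le1$. Equivalently, $\tau$ is the largest total variation norm of the difference between $q_S(\cdot\mid x_S)$ and $q$ on at most $n$ imputed features. The failure of recovery is measured by

$$\eta=\sup\big|\delta_Av(x,K)-f_A(x_A)\big|.$$

This supremum is over all $x$, all $|A|=n$, all $K\subseteq A^c$, and all functions $f$ of $x_A$ with $|f|\le1$. It records how much an interaction of order $n$ can change when we reveal features that the model does not use.

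**Theorem 7 (Only Interventional SHAP Recovers GAMs).** *An imputation value function recovers GAMs of order $n$ if and only if it agrees with an interventional value function on all GAMs of order $n$. Moreover,*

$$\frac{\tau}{(n+1)\,2^{n^2}}\le\eta\le2^{n+1}\tau,\tag{6}$$

*and every GAM $f=\sum_{|B|\le n}g_B$ satisfies $|I_A^n-f_A|\le2^{n+1}\tau\sum_B\|g_B\|_\infty$ for all $|A|=n$.*

The constants do not depend on $d$. As an example, consider causal Shapley Values (Heskes et al., 2020). They recover GAMs of order $n$ exactly if no intervention changes the joint distribution of any $n$ or fewer of the remaining features. There is no conflict with Theorem 5(b), where recovery holds on a support that is not a product set.

## 6 HOW MUCH RECOVERY SURVIVES DEPENDENCE?

Real features are rarely independent, so we turn to approximate recovery by the original observational Shapley Values $\Phi_i$. Let $f=\sum_ig_i(X_i)$, where the $g_i$ are centered and square-integrable. For a tuple of random variables, write $\|g\|^2=\sum_i\mathbb Eg_i^2$. We assume that at least one feature is non-constant.

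For independent features, $\Phi_i$ equals both the shape function $g_i$ and the main effect $f_i$ of the Shapley-GAM. We measure the failure of these identities by

$$\varepsilon=\sup_{\|g\|=1}\max\big\{\|(\Phi_i-g_i)_i\|,\ \|(\Phi_i-f_i)_i\|\big\}.$$

Since interventional SHAP with background $\mu$ returns $g_i$, the first term is also the distance between observational and interventional SHAP.

Let the random set $S_t$ contain each feature independently with probability $t$. Define

$$\Lambda=\sup_{\|g\|=1}\Lambda(g),\qquad \Lambda(g)=\int_0^1\mathbb E_{S_t}\Big\|\,\mathbb E\Big[\sum_{i\notin S_t}g_i\,\Big|\,X_{S_t}\Big]\Big\|_{L^2}^2\,\frac{dt}{1-t}.$$

This coefficient measures how well revealed features predict an additive function of the hidden ones. Let $\rho$ be the supremum of the correlations between a function of $X_S$ and a function of $X_{S^c}$, over all $S$.

**Theorem 8 (Approximate Recovery).** *For every $d$ and every distribution,*

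$$\Lambda\le\varepsilon\le5\sqrt\Lambda+3\Lambda.$$

*If $\rho<1$, then $\Lambda\le\rho^2/(1-\rho)$ and $\varepsilon\le6\rho/(1-\rho)$. There are distributions with $\Lambda\to0$ and $\varepsilon/\Lambda\to1$, and distributions with $\Lambda\to0$ and $\varepsilon\ge\sqrt{\Lambda/2}>0$.*

Thus the recovery error tends to zero if and only if $\Lambda$ does, even if the number of features grows. Neither exponent can be improved for small $\Lambda$, and the constant in the lower bound is optimal.

## 7 DISCUSSION

The two assumptions of the recovery theorem describe essentially all situations in which recovery holds. For observational SHAP, the only further cases are the degenerate distributions. For imputation on a product domain, there are no further cases. Approximate recovery is less fragile, since it survives weak dependence in any dimension.

Some questions remain open. We do not know whether an $n$-degenerate distribution with more than $n$ non-constant features exists for $5\le n\le8$. Theorem 6(a) does not cover pinned distributions when $n\ge2$. The mean-square bounds of Theorem 8 concern $n=1$ only, and we have not optimized the constants in (6).

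## A Operators and Commutators

Write $E_Sf=\mathbb E[f\mid X_S]$, $E_j=E_{\{j\}}$ and $E=E_\emptyset$. These are orthogonal projections on $L^2(\mu)$, and they preserve boundedness. For disjoint sets $A,K$, put

$$M_A^K=\sum_{L\subseteq A}(-1)^{|A\setminus L|}E_{L\cup K},\qquad M_A=M_A^\emptyset.$$

For observational SHAP, $f_A=M_Af$, and (1) becomes $M_A^K=\sum_{J\subseteq K}M_{A\cup J}$. The operator $M_A^K$ is self-adjoint and commutes with multiplication by elements of $L^\infty(X_K)$. The distribution is $n$-degenerate if and only if $M_T=0$ for all $|T|>n$.

Fix a set $A$ and *multipliers* $\varphi_a\in L^\infty(X_a)$ for $a\in A$. Write $\varphi_B=\prod_{b\in B}\varphi_b$. The iterated commutator of an operator $R$ with these multipliers is

$$[R]f=\sum_{B\subseteq A}(-1)^{|B|}\varphi_{A\setminus B}\,R(\varphi_Bf).$$

If $Rf(x)=\int f(y)\,r(x,dy)$, then

$$[R]f(x)=\int f(y)\prod_{a\in A}\big(\varphi_a(x_a)-\varphi_a(y_a)\big)\,r(x,dy).\tag{7}$$

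**Lemma 9.** *For $K\subseteq A^c$, we have $[M_A^K]=(-1)^{|A|}[E_K]$. If $R$ vanishes on $L^\infty(X_A)$, then so does $[R]$.*

*Proof.* If $a\in S\cap A$, then $E_S$ commutes with $\varphi_a$. For $B\not\ni a$, the terms of $[E_S]$ indexed by $B$ and $B+a$ then cancel, so $[E_S]=0$. Hence only $L=\emptyset$ contributes to $[M_A^K]$. The second claim holds because $\varphi_Bf\in L^\infty(X_A)$ whenever $f\in L^\infty(X_A)$. ∎

## B Proof of Theorem 4

**Lemma 10 (Finding Independent Features).** *Let $|T|\ge2$. Suppose that $M_T\ne0$, and that $M_T$ vanishes on $L^\infty(X_B)$ for every $B\subsetneq T$. Then the features in $T$ are non-constant and mutually independent.*

*Proof.* **Step 1: an identity.** Fix $j\in T$, put $A=T-j$, and choose any multipliers on $A$. Since $M_T=M_A^{\{j\}}-M_A$, Lemma 9 gives

$$\sum_{B\subseteq A}(-1)^{|B|}\varphi_{A\setminus B}\,(E_j-E)(\varphi_Bf)=0\qquad\text{for all }f\in L^\infty(X_A).$$

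Let $u$ be bounded with $E_{T-a}u=0$ for all $a\in A$. Multiply the last equation by $u$ and apply $E_j$. If $a\in B$, then the term indexed by $B$ is a function of $X_{T-a}$. Since $E_j=E_jE_{T-a}$, this term contributes zero. Only $B=\emptyset$ remains, and we obtain

$$E_j(u\,\varphi_{T-j})\cdot(E_jf-Ef)=0\qquad\text{for all }f\in L^\infty(X_{T-j}).\tag{8}$$

**Step 2: a first choice of $u$.** Choose a bounded $h$ with $u=M_Th\ne0$. By self-adjointness, $u$ is orthogonal to $L^\infty(X_B)$ for every $B\subsetneq T$. Hence $E_{T-i}u=0$ for all $i\in T$. Since $u$ is a non-zero function of $X_T$, there are indicators $\varphi_i\in L^\infty(X_i)$, $i\in T$, with $\mathbb E[u\varphi_T]\ne0$. For each $j\in T$, define

$$c_j=E_j(u\,\varphi_{T-j})\in L^\infty(X_j).$$

Then $\mathbb Ec_j=0$ and $\mathbb E[c_j\varphi_j]\neq0$. So $c_j\ne0$, and $X_j$ is non-constant. By (8), for $k\in\{1,2\}$ and $f\in L^\infty(X_{T-j})$,

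$$\mathbb E[c_j^kf]=\mathbb E[c_j^k\,E_jf]=\mathbb E[c_j^k]\,\mathbb E[f].$$

This means that

$$E_{T-j}\,c_j=0,\qquad E_{T-j}\,c_j^2=\mathbb Ec_j^2>0\qquad\text{for all }j\in T.\tag{9}$$

**Step 3: a second choice of $u$.** Fix $j\in T$. Now take $u=\prod_{a\in T-j}c_a$ and the multipliers $\varphi_a=c_a$. The first part of (9) gives $E_{T-a}u=0$ for $a\in T-j$, so (8) applies. Using $E_j=E_jE_{T-a}$ and the second part of (9) for one $a$ after the other, we get

$$E_j(u\,\varphi_{T-j})=E_j\prod_{a\in T-j}c_a^2=\prod_{a\in T-j}\mathbb Ec_a^2>0.$$

Therefore $E_jf=Ef$ for all $f\in L^\infty(X_{T-j})$. Every $X_j$ is thus independent of $X_{T-j}$, which implies mutual independence. ∎

**Lemma 11 (Independence Spreads).** *Suppose that observational SHAP recovers GAMs of order $n$. Let $A$ be a set of $n$ non-constant, mutually independent features. Then $X_a$ is independent of $X_{-a}$ for every $a\in A$.*

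*Proof.* Put $R=M_A^{A^c}$. By (1) and (3), $R$ agrees with $M_A$ on $L^\infty(X_A)$.

Fix $a\in A$ and any centered $c_a\in L^\infty(X_a)$. For $b\in A-a$, choose a Borel set $C_b$ with $0<\mu_b(C_b)<1$, and put $c_b=\mathbf 1_{C_b}(X_b)-\mu_b(C_b)$. These $c_b$ are centered and never zero. Let $u=\prod_{b\in A}c_b$.

Independence within $A$ gives $M_Au=u$, and $M_Af=0$ for all $f\in L^\infty(X_{A-a})$. For such $f$ and any $h\in L^\infty(X_{A^c})$,

$$\langle u,hf\rangle=\langle Ru,hf\rangle=\langle u,R(hf)\rangle=\langle u,h\,Rf\rangle=0.$$

The products $hf$ span a dense subspace of $L^2(X_{-a})$. Hence

$$0=\mathbb E[u\mid X_{-a}]=\mathbb E[c_a\mid X_{-a}]\prod_{b\in A-a}c_b.$$

It follows that $\mathbb E[c_a\mid X_{-a}]=0$ for every centered $c_a$, which is the claim. ∎

*Proof of Theorem 4.* A degenerate distribution satisfies (3) by definition. If the features are independent and $g\in L^\infty(X_B)$, then $E_Sg=E_{S\cap B}\,g$. So $M_Tg=0$ unless $T\subseteq B$, and (3) follows. This is the argument of Bordt and von Luxburg.

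Conversely, assume that recovery holds and that $\mu$ is not $n$-degenerate. Choose a smallest set $T$ with $|T|>n$ and $M_T\ne0$. Let $B\subsetneq T$ and $f\in L^\infty(X_B)$. In the expansion $f=\sum_{S\subseteq B}M_Sf$, all terms with $|S|>n$ vanish by the choice of $T$. So $f$ is a GAM of order $n$, and recovery gives $M_Tf=0$. By Lemma 10, the features in $T$ are non-constant and independent.

Choose $A\subset T$ with $|A|=n$. By Lemma 11, $X_a$ is independent of $X_{-a}$ for each $a\in A$. Now let $j\notin A$ be non-constant, and fix $a\in A$. The set $(A-a)+j$ consists of $n$ non-constant, mutually independent features. By Lemma 11 again, $X_j$ is independent of $X_{-j}$. The same holds trivially for constant features. Hence all features are mutually independent. ∎

## C Proof of Theorem 5

**Lemma 12.** *Let $T$ be a non-empty set of non-constant features with $M_T=0$. Then the diameter $k$ of $\mu_T$ satisfies $4\le k\le|T|-2$.*

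*Proof.* We discard the features outside $T$. Let $X,Y,Z$ be independent draws. Choose $A\subseteq T$ with $|A|=k$ such that, with positive probability, $X_a\ne Y_a$ for all $a\in A$. Put $U=T\setminus A$.

By the maximality of $k$, we have $X_U=Y_U$ almost surely on this event. Up to a null set, independent draws can coincide only at an atom, and there are countably many atoms. So there is a point $c$ such that

$$G=\{(x,y):\ x_a\ne y_a\text{ for all }a\in A,\ \ x_U=y_U=c\}$$

has probability $\alpha=\mathbb P((X,Y)\in G)>0$. If $U$ is empty, the condition on $U$ is void. For $L\subseteq U$, put $p(L)=\mathbb P(X_L=c_L)>0$.

We have $M_T=\sum_{L\subseteq U}(-1)^{|U\setminus L|}M_A^L$. Lemma 9 with the multipliers $\varphi_a=\arctan X_a$ therefore gives $\sum_{L\subseteq U}(-1)^{|L|}[E_L]=0$.

Let $\pi_L$ be the joint law of two draws that share their coordinates in $L$ and are conditionally independent given these. Put $\gamma(x,y)=\prod_{a\in A}(\arctan x_a-\arctan y_a)$. By (7),

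$$\langle h,[E_L]f\rangle=\int h(x)f(y)\gamma(x,y)\,\pi_L(dx,dy)$$

for all bounded $h$ and $f$. So the signed measure $\sum_L(-1)^{|L|}\pi_L$ vanishes on the set $\{\gamma\ne0\}$, which contains $G$. Since $\pi_L(G)=p(L)\cdot\alpha/p(L)^2$, we obtain

$$\sum_{L\subseteq U}\frac{(-1)^{|L|}}{p(L)}=0.\tag{10}$$

Suppose that the events $\{X_i\ne c_i\}$, $i\in U$, are pairwise disjoint up to null sets. This includes the case $|U|\le1$. Their probabilities $r_i$ are positive, and $p(L)=1-\sum_{i\in L}r_i$. Writing $1/p=\int_0^\infty e^{-sp}ds$, the left side of (10) becomes

$$\int_0^\infty e^{-s}\prod_{i\in U}\big(1-e^{sr_i}\big)\,ds.$$

For $s>0$, the integrand is non-zero and of constant sign. This contradicts (10).

Hence there are distinct $i,j\in U$ with $\mathbb P(Z_i\ne c_i,\,Z_j\ne c_j)>0$. In particular, $k\le|T|-2$. With positive probability, this event occurs together with $(X,Y)\in G$. The Hamming distances from $Z$ to $X$ and to $Y$ then sum to at least $k+4$: each coordinate in $A$ contributes at least one, and $i$ and $j$ contribute two each. Both distances are almost surely at most $k$, so $k\ge4$. ∎

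*Proof of Theorem 5.* (a) Suppose that $\mu$ is $n$-degenerate. Lemma 12 applies to every set $T$ of $n+1$ non-constant features and gives $n\ge5$. If $\mu$ has diameter at least $n$, we can choose $T$ to contain $n$ features in which two draws differ simultaneously with positive probability. Then $\mu_T$ has diameter at least $|T|-1$, which contradicts Lemma 12. The last claim follows from Theorem 4.

(b) Consider the ten features defined from (5). They determine $\omega$. They are dependent, because ten independent non-constant features take at least $2^{10}$ joint values.

Every pair of distinct vertices lies in exactly two triangles, and these triangles intersect in exactly that pair. The corresponding points $x\ne y$ therefore agree in exactly two features $i,j$, where both are zero. We have $\mathbb P(X_i=0)=\mathbb P(X_j=0)=1/2$ and $\mathbb P(X_i=X_j=0)=1/3$. For $T=[10]$, the sum in (4) is

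$$1-2-2+3=0.$$

Up to the factor $\mathbb P(X=y)$, this sum is $(M_T\mathbf 1_{\{y\}})(x)$. So the matrix of $M_T$ is diagonal. Since $M_T1=0$, we conclude that $M_T=0$. The distribution is $9$-degenerate and has diameter $8$.

For $n>9$, add $n-9$ independent fair bits. The operator $M_{[n+1]}$ is the tensor product of the corresponding operators of the two groups, so it is zero. The diameter is $8+(n-9)=n-1$. ∎

## D Proof of Theorem 6

Fix $|A|=n$, and put $Z=X_{A^c}$ and $W=\sum_{K\subseteq A^c}w_KE_K$. If $Wf=Ef$, then

$$0=\langle f,Wf-Ef\rangle=\sum_Kw_K\|E_Kf-Ef\|^2,$$

and hence $E_{A^c}f=Ef$. We show that $Wf=Ef$ for all indicators $f$ of rectangles in the coordinates $A$. Then $X_A$ is independent of $X_{A^c}$ for every $|A|=n$.

This suffices. Since $1\le n<d$, every set $B$ with $|B|\ge2$ meets both $A$ and $A^c$ for some such $A$. So $\mu_B=\mu_{B\cap A}\otimes\mu_{B\setminus A}$, and mutual independence follows by induction on $|B|$.

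**Part (a).** For $n=1$, the assumption reads $f-Wf=f-Ef$, and we are done. Now let $\mu$ be unpinned. By (2), the operator $\sum_Kw_KM_A^K-M_A$ vanishes on $L^\infty(X_A)$. By Lemma 9, so does $[W-E]$. Define

$$\kappa(z,\cdot)=\sum_Kw_K\,\mathbb P(X_A\in\cdot\mid X_K=z_K),\qquad O(x_A)=\{y\in\mathbb R^A:\ y_a\ne x_a\text{ for all }a\in A\}.$$

Apply (7) with $\varphi_a=\arctan X_a$, and let $f$ range over the indicators of the countably many boxes with rational corners. We find that, almost surely,

$$\kappa(Z,\cdot)\text{ and }\mu_A\text{ have the same restriction to }O(X_A).\tag{11}$$

Fix $y\in\mathbb R^A$. We claim that, for every $B\subseteq A$, every non-null event $H\in\sigma(X_{B^c})$ has a non-null intersection with $\{X_b\ne y_b\text{ for all }b\in B\}$. This is trivial for $B=\emptyset$. To pass from $B$ to $B+i$, let $H\in\sigma(X_{(B+i)^c})$ be non-null. Then $H\cap\{X_i\ne y_i\}$ is non-null, because $\mu$ is unpinned. This event lies in $\sigma(X_{B^c})$, so the claim for $B$ applies to it. For $B=A$, we obtain $\mathbb P(y\in O(X_A)\mid Z)>0$ almost surely.

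Given $Z$, draw $X_A^1,X_A^2,\dots$ independently from the conditional law of $X_A$. Each fixed $y$ then lies almost surely in $O^*=\bigcup_mO(X_A^m)$. By Fubini's theorem, $\mu_A(O^*)=1$ almost surely. By (11), the probability measures $\kappa(Z,\cdot)$ and $\mu_A$ have the same restriction to $O^*$, so they are equal. Thus $Wf=Ef$ for all $f\in L^\infty(X_A)$.

**Part (b).** Let $f=\prod_{a\in A}\mathbf 1_{C_a}(X_a)$ with $\mu_a(C_a)<1$ for all $a$. The event $H=\{X_a\notin C_a\text{ for all }a\in A\}$ is non-null. On $H$, we have $E_Sf=0$ whenever $S$ meets $A$. So (2) gives $I_A^n=(-1)^nWf$ on $H$.

The left side and the event $H$ depend only on $X_A$, while the right side depends only on $Z$. Since $\mu$ and $\mu_A\otimes\mu_{A^c}$ have the same null sets, Fubini's theorem shows that $Wf$ is constant. Hence $Wf=Ef$. As the features are non-constant, any $C_a$ of full measure splits into two sets of measure less than one. Linearity therefore extends the identity to all rectangles. ∎

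## E Proof of Theorem 7

**Upper bounds.** For a function of $x_B$, the value $v^q(x,S)$ depends on $S$ only through $S\cap B$. So $v^q$ satisfies (3). By (1), $\delta_Av^q(x,K)=\delta_Av^q(x,\emptyset)$ for $|A|=n$ and every GAM $f=\sum_Bg_B$ of order $n$. Moreover, $|v-v^q|\le\tau\sum_B\|g_B\|_\infty$. The expression $\delta_Av(x,K)-\delta_Av(x,\emptyset)$ is a signed sum of $2^{n+1}$ values of $v$. Hence

$$|\delta_Av(x,K)-f_A(x_A)|\le2^{n+1}\tau\sum_B\|g_B\|_\infty.$$

This gives the upper bound in (6). Averaging with the weights in (2) gives the bound for $I_A^n$.

**Lower bound.** Fix $|A|=n$ and $K\subseteq A^c$. Let $\nu_S^x$ be the law of the coordinates in $A$ of the point $(x_S,z)$, where $z\sim q_S(\cdot\mid x_S)$. For $L\subseteq A$, put $D_L^x=\nu_{L\cup K}^x-\nu_L^x$. With $\|\cdot\|$ the total variation norm, the definition of $\eta$ gives

$$\Big\|\sum_{L\subseteq A}(-1)^{|L|}D_L^x\Big\|\le\eta\qquad\text{for all }x.\tag{12}$$

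The signed measure $D_L^x$ is concentrated on $\{y:y_L=x_L\}$ and does not depend on $x_{A\setminus L}$. Also, $D_A^x=0$.

We show by induction on $l=|L|$ that $\|D_L^x\|\le2^{n(l+1)}\eta$ for all $x$. Let $O=\{y:\ y_a\ne x_a\text{ for all }a\in A\setminus L\}$. Every $D_{L'}^x$ with $L'\not\subseteq L$ vanishes on $O$. By (12) and the induction hypothesis,

$$|D_L^x|(O)\le\eta+\sum_{L'\subsetneq L}\|D_{L'}^x\|\le\eta+(2^l-1)2^{nl}\eta\le2^{l+nl}\eta.$$

For $l=0$ the sum is empty, which starts the induction. Now let each $x_a$ with $a\in A\setminus L$ range over two distinct values. This does not change $D_L^x$, and the resulting $2^{n-l}$ sets $O$ cover $\mathcal X_A$. The claimed bound follows. Since $D_A^x=0$, we have $\|D_L^x\|\le2^{n^2}\eta$ for all $L\subseteq A$.

Next, let $S\ne\emptyset$ and $B\subseteq S^c$ with $|B|\le n$. Choose $j\in S$. Since $n<d$, there is a set $A$ of size $n$ with $B\subseteq A\subseteq[d]-j$. Apply the last bound with $L=S\cap A$ and $K=S\setminus A$. It shows that the $B$-marginals of $q_S(\cdot\mid x_S)$ and $q_L(\cdot\mid x_L)$ differ by at most $2^{n^2}\eta$. We have $|L|\le\min(n,|S|-1)$, so repeating this step reaches the empty set after at most $n+1$ steps. Hence $\tau\le(n+1)2^{n^2}\eta$.

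**The equivalence.** Recovery implies $\eta=0$ by (1) and (3). Then $\tau=0$, so $v=v^q$ on all GAMs of order $n$. Conversely, every interventional value function satisfies (3), as noted above. ∎

## F Proof of Theorem 8

Fix $g$ with $\|g\|=1$. Norms and inner products of random variables are those of $L^2(\mu)$, and $\mathbb E_t$ denotes the expectation over $S=S_t$. Put

$$G_S=\sum_{i\in S}g_i,\qquad F(S)=E_SG_{S^c},\qquad C=\sum_{i\ne j}\langle g_i,g_j\rangle=\|f\|^2-1.$$

Then $E_Sf=G_S+F(S)$ and $f_i=E_if$. Expanding the sums gives

$$\mathbb E_t\|G_S\|^2=t+t^2C,\quad \mathbb E_t\|G_{S^c}\|^2=(1-t)+(1-t)^2C,\quad \mathbb E_t\langle G_S,G_{S^c}\rangle=t(1-t)C.\tag{13}$$

We use the formula of Owen (1972),

$$\Phi_i=\int_0^1\mathbb E_t\big[E_{S+i}f-E_{S-i}f\big]\,dt.$$

**Lower bound.** By self-adjointness, $\langle E_{S+i}f-E_{S-i}f,g_i\rangle=\langle f,g_i-E_{S-i}g_i\rangle$. The set $S-i$ has the law of $S$ conditioned on $i\notin S$. Summing over $i$, we get

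$$\sum_i\langle\Phi_i,g_i\rangle=\int_0^1\mathbb E_t\big\langle f,G_{S^c}-F(S)\big\rangle\frac{dt}{1-t}=\int_0^1\mathbb E_t\big[\|G_{S^c}\|^2-\|F(S)\|^2\big]\frac{dt}{1-t}=1+\frac C2-\Lambda(g).$$

The second equality holds because $G_{S^c}-F(S)$ is orthogonal to all functions of $X_S$. Since $\sum_i\langle g_i,g_i\rangle=1$ and $\sum_i\langle f_i,g_i\rangle=1+C$, it follows that

$$2\Lambda(g)=\sum_i\langle g_i-\Phi_i,g_i\rangle+\sum_i\langle f_i-\Phi_i,g_i\rangle\le2\varepsilon.$$

**Distance to the shape functions.** We have $\Phi_i-g_i=\int_0^1\psi_i(t)\,dt$, where $\psi_i(t)=\mathbb E_t[F(S+i)-F(S-i)]$. The variables $\chi_i=(\mathbf 1_{i\in S}-t)/\sqrt{t(1-t)}$ are orthonormal, and $\mathbb E_t[\chi_iF(S)]=\sqrt{t(1-t)}\,\psi_i(t)$. Bessel's inequality gives

$$t(1-t)\sum_i\|\psi_i(t)\|^2\le\mathbb E_t\|F(S)\|^2.\tag{14}$$

A scalar version of this step is used in arXiv:2612.43029.

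Put $b(t)=\mathbb E_t\|F(S)\|^2/(1-t)^2$, so that $\Lambda(g)=\int_0^1(1-t)b(t)\,dt$. The function $b$ is non-decreasing. To see this, let $t<s<1$ and couple $S_t\subseteq S_s$ through independent uniform arrival times. Given $S_t$, the average of $E_{S_t}F(S_s)=E_{S_t}G_{S_s^c}$ over $S_s$ is $\frac{1-s}{1-t}F(S_t)$. Since $E_{S_t}$ is a contraction, Jensen's inequality gives $b(t)\le b(s)$.

Let $m(dt)=\sqrt{1-t}\,dt$. This measure has mass $2/3$, and $\int t^{-1/2}dm=\pi/2$. We obtain

$$\|(\Phi_i-g_i)_i\|\le\int\sqrt{b(t)}\,t^{-1/2}\,dm\le\frac{3\pi}4\int\sqrt{b(t)}\,dm\le\frac{3\pi}4\sqrt{\Lambda(g)}.\tag{15}$$

The first step uses Minkowski's inequality and (14). The second is Chebyshev's inequality for a non-decreasing and a non-increasing function. The third is Cauchy–Schwarz.

**Distance to the main effects.** Since $\langle G_S,G_{S^c}\rangle=\langle G_S,F(S)\rangle$, equation (13) and Cauchy–Schwarz give

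$$t^2(1-t)^2C^2\le t\,(1+t|C|)\ \mathbb E_t\|F(S)\|^2.$$

By Jensen's inequality for the density $6t(1-t)$,

$$\Lambda\ge C^2\int_0^1\frac{t(1-t)}{1+t|C|}\,dt\ge\frac{C^2}{6+3|C|}.$$

Hence $|C|\le3\Lambda+\sqrt{6\Lambda}$ for every unit vector $g$. The map $g\mapsto(f_i-g_i)_i$ is self-adjoint on the space of tuples of centered shape functions, and its quadratic form is $C$. Its norm is therefore at most $3\Lambda+\sqrt{6\Lambda}$. Together with (15) and $3\pi/4+\sqrt6<5$, this proves $\varepsilon\le5\sqrt\Lambda+3\Lambda$.

**The bound in terms of $\rho$.** We use a random split, as in Bradley (1992). Averaging $\langle G_S,G_{S^c}\rangle\le\frac\rho2(\|G_S\|^2+\|G_{S^c}\|^2)$ at $t=1/2$ gives $C/4\le\rho(1/2+C/4)$. So $C\le2\rho/(1-\rho)$. Since $\|F(S)\|\le\rho\|G_{S^c}\|$, equation (13) yields

$$\Lambda(g)\le\rho^2\Big(1+\frac C2\Big)\le\frac{\rho^2}{1-\rho}.$$

The bound on $\varepsilon$ follows from $5\sqrt{1-\rho}+3\rho\le6$.

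**Sharpness of the upper bound.** Let $(X_1,X_2)$ be jointly Gaussian with standard marginals and correlation $r\in(0,1)$. Their maximal correlation is $r$. We have $\Lambda(g)=\frac12(\|E_2g_1\|^2+\|E_1g_2\|^2)$, so $\Lambda=r^2/2$. For $g=(X_1,0)$, we get $\Phi_2=rX_2/2$. Hence $\varepsilon\ge r/2=\sqrt{\Lambda/2}$, and we can let $r\to0$.

**Sharpness of the lower bound.** For $d\ge3$, let $X$ be uniform on $\{x\in\{-1,1\}^d:\prod_ix_i=1\}$. Any $d-1$ features are independent and determine the remaining one. So $f_i=g_i$, the $g_i$ are orthogonal, $F([d]-k)=g_k$, and $F$ vanishes on all other sets. This gives $\Lambda=\int_0^1t^{d-1}dt=1/d$ and

$$\Phi_i-g_i=-\frac{g_i}d+\frac1{d(d-1)}\sum_{k\ne i}g_k.$$

Summing the squared norms, we find $\varepsilon^2=1/(d(d-1))$. Thus $\varepsilon/\Lambda\to1$ as $d\to\infty$. ∎
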